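\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\GM}{\operatorname{GM}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Power and Limits of Coordination Mechanisms\\ for Deteriorating Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When jobs grow longer as they wait, delays compound, and selfish scheduling of $n$ jobs can inflate the makespan by a factor exponential in $n$. Borenstein and Tamir showed that a local policy prevents this on identical machines if all jobs deteriorate linearly at the same rate. We ask how far local policies can go without these assumptions. For identical machines and linear jobs with arbitrary rates of at most $\alpha$, we show that ordering by the ratio of basic length to rate gives a Price of Anarchy (PoA) independent of $n$, even when delay-averse shrinking jobs are also present. This policy is optimal among all priority mechanisms up to a factor of $8$, and the factor tends to $1$ as $\alpha\to\infty$. In this limit the optimal PoA is $(1+o(1))\alpha^{2-2/m}/m$ on $m\ge2$ machines, and $(1+o(1))\alpha^2/(e\ln\alpha)$ in the worst case over $m$.

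Equal speeds and linearity are both essential to this result. If the speeds are not all equal, every priority mechanism has PoA $2^{\Omega(n)}$, whereas a mechanism that knows $n$ and may delay jobs achieves $2^{O(\sqrt{n\log n})}$ for linear jobs of bounded rate, even on unrelated machines. For nonlinear increasing lengths, however small the bound on their slope, we prove that \emph{every} deterministic non-preemptive coordination mechanism that guarantees a pure Nash equilibrium has PoA $2^{\Omega(n)}$, already on three identical machines. The proof is unconditional and uses a technique from multiparty communication complexity.
\end{abstract}

\section{Introduction}

In many service systems nobody assigns jobs to machines. Each job is owned by an agent who picks the machine that will return it first, and the system settles in an equilibrium of the resulting game. The designer controls only the rule by which each machine handles the jobs that come to it. A collection of such rules is a \emph{coordination mechanism}~\cite{CKN09}.

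The choice of rule matters most when jobs deteriorate, as a spreading fire or an untreated infection does. A job that starts late runs longer, so its successor starts later still. Borenstein and Tamir~\cite{BT26} showed that these cascading delays can make the Price of Anarchy exponential in the number of jobs. They also showed that the cascade can be stopped when the machines are identical, the deterioration is linear, and all jobs have the same rate.

This raises the general design question: \emph{when can local policies stop cascading delays?} We examine the three assumptions in turn. A common rate is not needed, and we find the asymptotically best priority mechanism without it. Equal speeds are needed for priority lists, although other mechanisms avoid exponential growth without them. Once linearity is dropped, on three or more machines, no deterministic mechanism with guaranteed pure equilibria avoids exponential growth.

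\subsection{Notations and Problem Statement}

A game $G$ has a set $N=\{1,\ldots,n\}$ of jobs and $m\ge 2$ machines with speeds $s=(s_1,\ldots,s_m)$. Job $i$ has a continuous, positive processing-time function $p_i$. If it starts on machine $j$ at time $t\ge0$, it runs without preemption until $t+p_i(t)/s_j$. The machines are \emph{identical} if all speeds are $1$. On \emph{unrelated} machines, $p_i(t)/s_j$ is replaced by a separate function $p_{ij}(t)$ for each machine.

Throughout, $\alpha>0$ bounds the deterioration rates, and $A=1+\alpha$. A job is \emph{growing} if $p_i(t)=b_i+a_it$ with $b_i>0$ and $0<a_i\le\alpha$. Its \emph{ratio} is $r_i=b_i/a_i$. A job is \emph{shrinking} if $p_i$ is non-increasing. This covers fixed lengths and the threshold functions $\max\{\tau_i,b_i-a_it\}$ of~\cite{BT26}. As in~\cite{BT26}, a job is \emph{delay-averse} if starting later never makes it finish earlier.

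\begin{definition}
A \emph{coordination mechanism} gives each machine a deterministic policy. The policy sees the indices and functions of the jobs that chose this machine, and no other jobs. It schedules them without preemption, may leave the machine idle, and may hold a finished job before returning it.

In a \emph{priority mechanism}, each machine $j$ has a fixed linear order $\prec_j$ on processing-time functions. It processes its jobs in this order, with no idling or holding. Jobs with the same function are ordered by index.
\end{definition}

Policies may differ between machines, may depend on $m$, $s$ and $\alpha$, and need not be efficiently computable. Priority mechanisms induce the games with machine-dependent priority lists studied in~\cite{BT26,RST21}.

In a profile $\sigma$ each job selects a machine. The cost $C_i(\sigma)$ of job $i$ is the time at which it is returned, and $C_{max}(\sigma)=\max_iC_i(\sigma)$. A profile is a \emph{pure Nash equilibrium} (NE) if no job can lower its cost by moving alone. A mechanism is \emph{stable} on a class of games if every game in the class has a NE.

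\begin{definition}
Let $\OPT(G)$ be the minimum makespan over all non-preemptive schedules of $G$. The \emph{Price of Anarchy} (PoA) of a mechanism on a class is the supremum of $C_{max}(\sigma)/\OPT(G)$ over all games $G$ in the class and all their NE profiles $\sigma$.
\end{definition}

This benchmark does not depend on the mechanism, as is usual when mechanisms are compared~\cite{CKN09}. The benchmark of~\cite{BT26} must obey the given lists. Our upper bounds hold for that benchmark as well, while our lower bounds refer to $\OPT$.

\medskip\noindent{\bf Restricted Game Classes:} For given $m$ and $\alpha$ we consider the following classes.
\begin{description}
\item[$\G_s^{+}$:] Growing jobs on machines with speeds $s$. For identical machines we write $\G_P^+$.
\item[$\G_P^{\pm}$:] Any mixture of growing jobs and delay-averse shrinking jobs on identical machines.
\item[$\G_P^{inc}$:] Identical machines and arbitrary non-decreasing functions of slope at most $\alpha$, that is, $0\le p_i(t')-p_i(t)\le\alpha(t'-t)$ for $t\le t'$.
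\end{description}

\subsection{Related Work}

On one machine, growing jobs are optimally sequenced by non-decreasing ratio~\cite{BY90,GG88}. For parallel machines, heuristics appear in~\cite{HB97}, and an approximation scheme for fixed $m$ in~\cite{KN07}. More is known about proportional deterioration, where $p_i(t)=a_it$ and taking logarithms gives a problem with fixed lengths. There List-Scheduling has ratio at most $A^{1-1/m}$~\cite{LZWX13}, and at most $A^{2-2/m}$ when jobs have release times~\cite{YOWX12}. The latter exponent reappears in our bound, where the ratios $r_i$ act much like release times. Games with proportional deterioration are studied in~\cite{CLTY17,LLL14}.

The closest work is~\cite{BT26}. For a uniform rate $a$ on identical machines, it gives a PoA of $\Theta((1+a)^{n/m})$ for arbitrary global lists, and of at most $\frac{2m+am-1}{m+a}$ for the Shortest Basic Processing Time (SBPT) policy. It also gives constant bounds for delay-averse shrinking jobs. In those special cases its constants are smaller than ours. We are not aware of an earlier mechanism whose PoA was shown to be independent of $n$ for general linear jobs with different rates.

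For fixed lengths, ordering policies are analyzed in~\cite{AFJMS15,ILMS09,RST21}. Mechanisms that delay jobs to induce a potential game are given in~\cite{AFJMS15,Car13,CF16}. Section~\ref{sec:MD} uses the idea of~\cite{Car13,CF16} of making a job's cost a root of its marginal contribution to a potential. Abed and Huang~\cite{AH12} proved a lower bound of $\Omega(\log m/\log\log m)$ for mechanisms with delays on unrelated machines.

Roughgarden~\cite{Rou14} derived PoA lower bounds, notably for auctions, from nondeterministic communication complexity. Section~\ref{sec:all} is in this spirit, but the relevant model is the number-on-the-forehead model. We use two of its standard tools: the Ramsey argument of Chandra, Furst and Lipton~\cite{CFL83}, and the discrepancy method of Babai, Nisan and Szegedy~\cite{BNS92}. We apply the latter to a variant of the generalized addressing function~\cite{BGKL03}.

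\subsection{Our Contributions}

Our bounds for identical machines are expressed by
\[
K=\max_{k\in\{0,\ldots,m\}}\frac{1+\alpha k/m}{(1+\alpha)^{k/m}}
\qquad\text{and}\qquad
\Lambda=(1+\alpha)^{1-1/m}\cdot K .
\]
Note that $\Lambda\ge K\ge1$. For two machines, $\Lambda=1+\alpha/2$.

In Section~\ref{sec:identical} we show that the \emph{Smallest Basic-Deterioration Ratio} (SBDR) policy has PoA at most $\Lambda+7K$ on $\G_P^\pm$, and that every priority mechanism has PoA at least $\Lambda$, already on $\G_P^+$. The two bounds differ by a factor of at most $1+7/\sqrt{1+\alpha}$.

In Section~\ref{sec:speeds} we show that every priority mechanism has exponential PoA on $\G_s^+$ whenever two speeds differ. Thus, \emph{for growing jobs, a priority mechanism with PoA independent of $n$ exists if and only if all speeds are equal}. We then give a stable mechanism with subexponential PoA. It uses delays and needs to know $n$.

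In Section~\ref{sec:all} we consider arbitrary stable mechanisms on $m\ge3$ identical machines. For growing jobs, none avoids a polynomial dependence on $\alpha$. On $\G_P^{inc}$, none avoids an exponential dependence on $n$. Table~\ref{tab:results} summarizes the results. Two proofs are completed in the appendix.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Class & Priority mechanisms & All stable mechanisms\\
\midrule
$\G_P^+$ and $\G_P^\pm$, as $\alpha\to\infty$ & $(1+o(1))\,\alpha^{2-2/m}/m$ & $\alpha^{\Theta(1)}$ for $m\ge3$\\
$\G_s^+$, speeds not all equal & $2^{\Theta(n)}$ & $2^{O(\sqrt{n\log n})}$\\
$\G_P^{inc}$, $m\ge3$ & $2^{\Theta(n)}$ & $2^{\Theta(n)}$\\
\bottomrule
\end{tabular}
\caption{The best achievable PoA for a fixed set of machines. In the first row the number of jobs is unrestricted. In the other rows $\alpha$ is fixed, games have at most $n$ jobs, and the mechanism may depend on $n$.}
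\label{tab:results}
\end{table}

\section{Equilibrium Existence and Basic Properties}

If all machines use the same list, the cost of a job depends only on the choices of its predecessors. This gives the following fact from~\cite{BT26}, for arbitrary functions.

\begin{observation}\label{obs:LS}
With a global list, the NE profiles are exactly the outcomes of List-Scheduling, in which each job in turn joins a machine that minimizes its completion time. In particular, a NE exists.
\end{observation}

The next observation supplies the $2^{O(n)}$ upper bounds in Table~\ref{tab:results}. It follows from $p_i(0)\le p_i(t)\le p_i(0)+\alpha t$.

\begin{observation}
Suppose all functions are non-decreasing with slope at most $\alpha$, and let $B=\sum_ip_i(0)$. Then $\OPT\ge B/\sum_js_j$, and every schedule without idle time ends by time $(1+\alpha/s_{min})^nB/s_{min}$.
\end{observation}

We use one identity repeatedly. If a growing job $i$ starts at time $S_i$ on machine $j$ and ends at time $C_i$, then
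\begin{equation}\label{eq:mult}
C_i+r_i=(1+a_i/s_j)(S_i+r_i).
\end{equation}
For a set $J$ of growing jobs, let $\Pi_J(u)=\prod_{i\in J:\,r_i>u}(1+a_i)$.

\begin{lemma}\label{lem:single}
On a unit-speed machine, the minimum makespan of $J$ is attained by non-decreasing ratio order, and equals $F(J)=\int_0^\infty(\Pi_J(u)-1)\,du$.
\end{lemma}
\begin{proof}
The optimality of the order is classical~\cite{BY90,GG88}. Idle time does not help, and running $i$ and then $k$ from time $t$ ends at $(1+a_i)(1+a_k)t+b_i+b_k+a_kb_i$. This is no later than in the opposite order exactly when $r_i\le r_k$. Adding a job $i$ of largest ratio changes the integral from $F$ to $(1+a_i)(F+r_i)-r_i$, so the formula follows from~\eqref{eq:mult} by induction.
\end{proof}

\section{Games with Linear Deterioration on Identical Machines}
\label{sec:identical}

\subsection{SBDR Scheduling Policy}

Under SBDR every machine first processes its growing jobs in non-decreasing order of $r_i$, and then its shrinking jobs. All remaining ties are broken by a fixed order common to all machines. For growing jobs with a uniform rate, SBDR coincides with SBPT.

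\begin{theorem}\label{thm:sbdr}
SBDR is stable on $\G_P^\pm$, and its PoA on this class is at most $\Lambda+7K$. On $\G_P^+$, its PoA is also at most $1+A\cdot R(Ke^{1/R}-1)$ for every $R>0$.
\end{theorem}

The second bound is the better one for small rates. For all $m$ it gives a PoA below $3.9$ when $\alpha=1$ (take $R=3$), and with a suitable $R$ it tends to $2$ as $\alpha\to0$.

\begin{proof}
Stability follows from Observation~\ref{obs:LS}. Choose the unit of time so that $\OPT=1$, and fix a NE. Let $1,\ldots,n'$ be the growing jobs in list order, let $N_i=\{1,\ldots,i\}$, and put $r_0=0$. Let $L^i_j$ be the load of machine $j$ due to $N_i$. Job $i$ starts at $S_i=\min_jL_j^{i-1}$. We track the geometric mean ($\GM$) of the \emph{shifted loads} $L_j^i+u$,
\[
H_i(u)=\prod_{j=1}^m(L_j^i+u)^{1/m}.
\]
By~\eqref{eq:mult}, $H_i(r_i)=(1+a_i)^{1/m}H_{i-1}(r_i)$. Thus, at the shift $u=r_i$, the effect of job $i$ does not depend on the machine it chooses. The first claim bounds the cost of raising the shift from one ratio to the next.

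\begin{claim}\label{cl:spread}
For $i\ge1$ and $u\ge r_i$, the numbers $L_j^i+u$ are within a factor $A$ of each other, and $H_i'(u)\le K$.
\end{claim}
\begin{proof}
If $k\le i$ is the last job of $N_i$ on machine $j$, then
\[
L_j^i+u=S_k+u+a_k(S_k+r_k)\le A(S_k+u)\le A\bigl(\min_{j'}L^i_{j'}+u\bigr).
\]
This proves the first statement. With $x_j=L_j^i+u$ we have $H_i'(u)=\frac1m\sum_j\GM(x)/x_j$. This expression is invariant under scaling, so we may assume $x\in[1,A]^m$. It is convex in $(\ln x_1,\ldots,\ln x_m)$, so its maximum is attained at a vertex. At a vertex with $k$ entries equal to $1$, its value is
\begin{equation}\label{eq:vertex}
A^{1-k/m}\cdot\frac{k+(m-k)/A}{m}=\frac{1+\alpha k/m}{A^{k/m}},
\end{equation}
which is at most $K$.
\end{proof}

\begin{claim}\label{cl:potential}
Let $B_i=\sum_{i<k\le n'}b_k$. For $0\le i\le n'$ and $u\ge r_i$, we have $H_i(u)\le K(u+1-B_i/m)$.
\end{claim}
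\begin{proof}
Let $Q_i(u)=\int_0^u\Pi_{N_i}(v)^{1/m}\,dv$. We show by induction that $H_i(u)\le KQ_i(u)$ for $u\ge r_i$. For $i=0$, both functions equal $u$. For $i\ge1$, we have $Q_i(r_i)=(1+a_i)^{1/m}Q_{i-1}(r_i)$, so the inequality holds at $u=r_i$. Beyond this point $Q_i'=1$ and $H_i'\le K$, so it persists.

Let $J_j$ be the set of growing jobs on machine $j$ in an optimal schedule. Since $\Pi_{N_i}=\prod_j\Pi_{N_i\cap J_j}$, the AM--GM inequality gives $Q_i(u)\le u+\frac1m\sum_jF(N_i\cap J_j)$. By Lemma~\ref{lem:single},
\[
F(N_i\cap J_j)+\sum_{k\in J_j\setminus N_i}b_k\le F(J_j)\le1 .
\]
Summing over $j$ proves the claim.
\end{proof}

We first bound the starting times. Fix $R>0$ and let $h$ be the number of growing jobs with ratio at most $R$. A job $i>h$ has $a_i\le b_i/R$, so it multiplies one of the numbers $L_j+R$ by at most $1+b_i/R$. Put $x=B_h/m\in[0,1]$. By Claim~\ref{cl:potential},
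\[
H_{n'}(R)\le K(R+1-x)e^{x/R}\le KRe^{1/R},
\]
because the middle expression is non-decreasing in $x$ on $[0,1]$. Hence every growing job satisfies
\begin{equation}\label{eq:start}
S_i\le\min_jL_j^{n'}\le R(Ke^{1/R}-1).
\end{equation}
As $C_i\le AS_i+b_i$ and $b_i\le1$, the second bound of the theorem follows.

For the first bound, consider a growing job $i$. If $r_i>1$, then $a_i<1$, and~\eqref{eq:start} with $R=1$ gives $C_i\le2(eK-1)+1\le\Lambda+5K$. If $r_i\le1$, then $(1+a_i)r_i=r_i+b_i\le2$, and
\[
C_i\le(1+a_i)H_{i-1}(r_i)=(1+a_i)^{1-1/m}H_i(r_i)\le K(1+a_i)^{1-1/m}(1+r_i)\le\Lambda+2K .
\]
So all growing jobs end by time $T=\Lambda+5K\ge1$.

A shrinking job $i$ runs for at most $p_i(1)$ time units after time $T$. This is clear if it starts after $T$. Otherwise, being delay-averse, it ends by $T+p_i(T)$. Moreover, $p_i(1)$ is at most its length in an optimal schedule. The total processing done after time $T$ is therefore at most $m$. So, for every shrinking job $k$, some machine finishes the predecessors of $k$ by time $T+1$. Since $k$ is delay-averse and has no beneficial move, $C_k\le T+1+p_k(T+1)\le T+2\le\Lambda+7K$.
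\end{proof}

\subsection{Arbitrary Priority Mechanisms}

\begin{theorem}\label{thm:lower}
Every priority mechanism has PoA at least $\Lambda$ on $\G_P^+$.
\end{theorem}

\noindent{\bf Proof Overview:} We first show that if the PoA is finite, then every machine must follow the ratio order on jobs whose ratios are far apart. We then build a game with many rounds, widely separated ratios, and only two distinct rates. Each round except the last leaves the equilibrium loads in the pattern that maximizes~\eqref{eq:vertex}. After normalization, each round adds $1$ to the optimum and, in the limit, $K$ to the equilibrium loads. The last job contributes the remaining factor $A^{1-1/m}$. The full proof is in the appendix.\hfill$\square$

\medskip
For fixed $m$ and large $\alpha$, the maximum defining $K$ is attained at $k=1$, so $\Lambda\sim\alpha^{2-2/m}/m$. The function $(1+\alpha x)A^{-x}$ is maximized at $x=1/\ln A-1/\alpha$, so
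\[
\sup_m\Lambda=\frac{\alpha A^{1+1/\alpha}}{e\ln A}\sim\frac{\alpha^2}{e\ln\alpha}.
\]
Since $K\le\Lambda/\sqrt A$, Theorems~\ref{thm:sbdr} and~\ref{thm:lower} give the same asymptotics for the best PoA of a priority mechanism.

\section{Games with Different Machine Speeds}
\label{sec:speeds}

\subsection{Arbitrary Priority Mechanisms}

By~\eqref{eq:mult}, a job has logarithmic length $\ln(1+a_i/s_j)$. These lengths are not proportional across machines of different speeds, so an efficient schedule must match rates to speeds. A list that follows the ratios cannot do this, and a list that departs from them fails for another reason.

\begin{theorem}\label{thm:speeds}
For every $\alpha>0$ and every vector $s$ of speeds that are not all equal, there is $c>0$ such that for all sufficiently large $n$, every priority mechanism has PoA at least $2^{cn}$ on the $n$-job games in $\G_s^+$.
\end{theorem}
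\begin{proof}
All hidden constants depend only on $\alpha$ and $s$. Let
\[
u_j=\ln\Bigl(1+\frac{\alpha}{2s_j}\Bigr),\quad v_j=\ln\Bigl(1+\frac{\alpha}{s_j}\Bigr),\quad U=\sum_j\frac1{u_j},\quad V=\sum_j\frac1{v_j},\quad T=\frac{n}{U+V}.
\]
We use two types of jobs. Type $x$ has rate $\alpha/2$ and ratio $1$. Type $y$ has rate $\alpha$ and ratio $e^{T/2}$. Since $v_j=\ln(2e^{u_j}-1)$ is a strictly concave function of $u_j$ that vanishes at $0$, different speeds give different values of $u_j/v_j$. Number the machines and choose $\theta$ so that $u_1/v_1<\theta<u_2/v_2$.

By~\eqref{eq:mult}, each $x$-job raises $\sum_j\ln(L_j+1)/u_j$ by exactly $1$, where $L_j$ is the load of machine $j$. If the job is placed greedily, the new value of $\ln(L_j+1)$ on its machine exceeds the smallest such value by $O(1)$. The same holds for $y$-jobs, with $\ln(L_j+e^{T/2})$ and $v_j$.

\smallskip\noindent{\bf Case 1:} $x\prec_jy$ for all $j$. Take $\lfloor UT\rfloor$ jobs of type $x$, and let the other $VT+O(1)$ jobs have type $y$. The list is global. In a NE, every machine has log-load $T+O(1)$ after its $x$-jobs and $2T+O(1)$ at the end.

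We modify this schedule, keeping $x$-jobs first on every machine. Move $\lfloor\delta T\rfloor$ $x$-jobs from machine $2$ to machine $1$, and $\lfloor\theta\delta T\rfloor$ $y$-jobs from machine $1$ to machine $2$. If the constant $\delta>0$ is small, every machine still has log-load at least $T/2$ after its $x$-jobs. So a machine $j$ with $n_x$ and $n_y$ jobs of the two types has log-load $n_xu_j+n_yv_j+O(1)$. Up to $O(1)$, the log-loads of machines $1$ and $2$ fall by $\delta T(\theta v_1-u_1)$ and $\delta T(u_2-\theta v_2)$, and both amounts are $\Omega(T)$. Finally, move $\lfloor\delta'T\rfloor$ $y$-jobs from each remaining machine to machine $1$, for a constant $\delta'>0$ sufficiently smaller than $\delta$. This shows that $\ln\OPT\le2T-\Omega(T)$.

\smallskip\noindent{\bf Case 2:} $y\prec_jx$ for some $j$. Let $j$ be a fastest such machine. Take one $y$-job and $n-1$ $x$-jobs. Put the $y$-job on $j$, and add the $x$-jobs greedily in index order. No $x$-job has a beneficial move. At the end,
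\[
\sum_k\frac{\ln(L_k+1)}{u_k}=n+\frac{T}{2u_j}+O(1),
\]
so the largest log-load is at least $n/U+T/(2Uu_j)-O(1)$. As $n/U\ge T$, for large $n$ it is attained by an $x$-job, and hence all log-loads are at least $T-O(1)$. The $y$-job ends at time $e^{T/2+O(1)}$. It would do worse on a machine where it is last, and no machine where it is first is faster. So the profile is a NE.

Spreading the $x$-jobs greedily and appending the $y$-job gives $\ln\OPT\le n/U+O(1)$. In both cases the PoA is $e^{\Omega(T)}=2^{\Omega(n)}$.
\end{proof}

\subsection{MD Scheduling Policy}
\label{sec:MD}

The \emph{Marginal Delay} (MD) policy gets around Theorem~\ref{thm:speeds} by holding jobs. We define it for unrelated machines on which every $p_{ij}$ is either growing, $p_{ij}(t)=b_{ij}+a_{ij}t$ with $a_{ij}\le\alpha$, or shrinking. The class $\G_s^+$ is a special case, with rate bound $\alpha/s_{min}$. Shrinking jobs need not be delay-averse here.

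For a shrinking $p_{ij}$, put $a_{ij}=0$ and $b_{ij}=\min_t\,(t+p_{ij}(t))$. Then $p_{ij}(t)\le b_{ij}$ for $t\ge b_{ij}$. Let $n\ge2$ be a known upper bound on the number of jobs, and set
\[
d_{ij}=nb_{ij},\qquad w_{ij}=\ln\bigl((1+a_{ij})(1+\tfrac1n)\bigr),\qquad W=\ln(2A),\qquad\lambda=\sqrt{\tfrac{\ln n}{n}} .
\]
We have $\frac1{2n}\le w_{ij}\le W$. A job that starts at time $t\ge d_{ij}$ ends by time $e^{w_{ij}}t$. Let $\nu$ be the measure with $\nu([0,u])=u^\lambda$. For a set $J$ of jobs on machine $j$, define
\[
X_j(u)=\sum_{i\in J:\,d_{ij}>u}w_{ij},\qquad Y_j(d)=\int_0^de^{\lambda X_j}\,d\nu,\qquad\Phi_j(J)=\int_0^\infty(e^{\lambda X_j}-1)\,d\nu .
\]
The marginal contribution of $i\in J$ is
\[
\Delta_{ij}=\Phi_j(J)-\Phi_j(J\setminus\{i\})=(1-e^{-\lambda w_{ij}})\,Y_j(d_{ij}).
\]
Under MD, machine $j$ processes its jobs in non-decreasing order of $d_{ij}$. It starts job $i$ as early as possible but not before $d_{ij}$, and returns it at time $(4n\Delta_{ij}/\lambda)^{1/\lambda}$.

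\begin{theorem}\label{thm:MD}
Consider games with at most $n$ jobs on unrelated machines, where every $p_{ij}$ is growing or shrinking. MD is feasible, every sequence of improving moves reaches a NE, and the PoA is $2^{O(\sqrt{n\log n})}$. The hidden constant depends only on $\alpha$.
\end{theorem}
\begin{proof}
Consider job $i$ on machine $j$. Let $k$ be the last job, up to and including $i$, that starts exactly at $d_{kj}$. Let $w$ be the sum of $w_{i'j}$ over the jobs $i'$ from $k$ to $i$. Then $i$ ends by $d_{kj}e^w$. Also $X_j(u)\ge w$ for $u<d_{kj}$, so $Y_j(d_{ij})\ge(d_{kj}e^w)^\lambda$. Since $1-e^{-\lambda w_{ij}}\ge\lambda/(4n)$, the job is finished by its return time.

The cost of a job is the same increasing function of $\Delta_{ij}$ on every machine. Hence every improving move lowers $\Phi=\sum_j\Phi_j$, and improving moves lead to a NE.

Fix a NE and an optimal schedule. Let $X_j,Y_j$ refer to the former and $X_j^*$ to the latter. If job $i$ uses machines $j$ and $k$ in the two, respectively, then
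\[
(1-e^{-\lambda w_{ij}})\,Y_j(d_{ij})\le(e^{\lambda w_{ik}}-1)\,Y_k(d_{ik}).
\]
This is the equilibrium condition if $k\ne j$, and it is immediate if $k=j$. Using $ze^{-z}\le1-e^{-z}$ and $e^z-1\le ze^z$, we get $w_{ij}Y_j(d_{ij})\le\kappa w_{ik}Y_k(d_{ik})$ with $\kappa=e^{2\lambda W}$. Summing over the jobs yields
\[
\sum_j\int(\kappa X_j^*-X_j)\,e^{\lambda X_j}\,d\nu\ge0 .
\]
By convexity, $e^{\lambda\kappa X_j^*}\ge e^{\lambda X_j}+\lambda(\kappa X_j^*-X_j)e^{\lambda X_j}$. Therefore
\begin{equation}\label{eq:phi}
\Phi\le\sum_j\int(e^{\lambda\kappa X_j^*}-1)\,d\nu .
\end{equation}

Suppose $X_j^*(u)>0$, and consider the jobs it counts in the order of the optimal schedule. The first ends after time $u/n$, and each further job $i$ multiplies the time by at least $1+a_{ij}$. Hence $e^{X_j^*(u)}\le Z/u$, where $Z=eAn\cdot\OPT$. In particular, $X_j^*(u)=0$ for $u\ge Z$. Since also $X_j^*\le nW$, each term in~\eqref{eq:phi} is at most
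\[
e^{\lambda(\kappa-1)nW}\int_0^Z\min\{e^{\lambda nW},(Z/u)^\lambda\}\,d\nu=e^{\lambda(\kappa-1)nW}Z^\lambda(1+\lambda nW).
\]
At most $n$ terms are nonzero, and $\Delta_{ij}\le\Phi$. Thus
\[
C_{max}\le Z\,e^{(\kappa-1)nW}\Bigl(\frac{4n^2(1+\lambda nW)}{\lambda}\Bigr)^{1/\lambda}=\OPT\cdot e^{O(\lambda n+(\ln n)/\lambda)},
\]
and the choice of $\lambda$ gives the bound.
\end{proof}

\section{Inefficiency of Arbitrary Coordination Mechanisms}
\label{sec:all}

A deviation involves only two machines, so a NE is certified pair by pair. An improvement that involves three machines can go undetected. This is the only property of coordination mechanisms that we exploit.

\begin{observation}\label{obs:pairs}
Fix a mechanism and a profile. Whether a job gains by moving from machine $j$ to machine $k$ depends only on the indices and functions of the jobs on $j$ and $k$.
\end{observation}

In this section the machines are identical. We measure time by the \emph{logarithmic clock} $\tau=\frac1\beta\ln(1+t)$, for some $\beta>0$. A job that takes $w(\tau)$ clock units when started at $\tau$ has
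\begin{equation}\label{eq:clock}
p(t)=(1+t)(e^{\beta w(\tau)}-1),\qquad p'(t)=e^{\beta w(\tau)}(1+w'(\tau))-1 .
\end{equation}
If $w$ is constant, then $p$ is linear with rate $e^{\beta w}-1$. If a profile ends at least $\gamma\ge0$ clock units after an optimal schedule, then $C_{max}/\OPT\ge(1+C_{max})/(1+\OPT)\ge e^{\beta\gamma}$. All times and lengths below are in clock units.

\subsection{Games with Linear Deterioration}

\begin{theorem}\label{thm:alpha}
For every $m\ge3$ there is $c>0$ such that, for every $\alpha>0$, every coordination mechanism that is stable on $\G_P^+$ has PoA at least $(1+\alpha)^c$ on this class.
\end{theorem}
\begin{proof}
By Gallai's theorem (see~\cite{GRS90}), there is an integer $D$ such that every coloring of $\{0,\ldots,D\}^3$ with $m^{m+6}$ colors has a monochromatic set $\{v,v+de_1,v+de_2,v+de_3\}$ with $d\ge1$. Here $e_1,e_2,e_3$ are the unit vectors. Let $\epsilon=1/(30D)$ and $\beta=(\ln A)/315$.

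For $v\in\{0,\ldots,D\}^3$, the game $G(v)$ has $m-3$ jobs of constant length $315$, and nine jobs whose constant lengths are the entries of
\[
\begin{pmatrix}102&107&106\\109&105&101\\104&103&108\end{pmatrix}
+\begin{pmatrix}1/2&\epsilon(v_1+v_2)&\epsilon v_3\\ \epsilon(v_1+v_3)&0&0\\ \epsilon v_2&0&0\end{pmatrix}.
\]
All rates are at most $\alpha$. The first row and the first column have the same sum, which lies in $[315.5,315.6]$. Every other row and column has sum at most $315.1$.

If all loads in a profile are below $316$, then each long job is alone, and each other machine gets three entries whose sum in the first matrix is $315$. The only such triples are the rows, columns and diagonals of this magic square. So the nine jobs are divided by rows or by columns.

Color $v$ by a NE of $G(v)$, and let $\sigma$ be the color of a monochromatic set as above. If $\sigma$ has a load of at least $316$ in $G(v)$, it exceeds the optimum by more than $\epsilon$. Otherwise, suppose first that $\sigma$ divides the jobs by rows. Obtain $G'$ from $G(v)$ by adding $\epsilon d$ to entry $(1,2)$. Then $G'$ differs from $G(v)$ only in row $1$, from $G(v+de_1)$ only in row $2$, and from $G(v+de_2)$ only in row $3$. Any two machines miss one of the rows, so $\sigma$ is a NE of $G'$ by Observation~\ref{obs:pairs}. But in $G'$ the division by columns is better by $\epsilon d$. If $\sigma$ divides the jobs by columns, argue in the same way with entry $(2,1)$ and the points $v$, $v+de_1$, $v+de_3$. In all cases the PoA is at least $e^{\beta\epsilon}=A^{\epsilon/315}$.
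\end{proof}

\subsection{Games with Nonlinear Deterioration}

The proof above hides one improvement from the mechanism. With nonlinear jobs we can hide $\Omega(n)$ improvements at once, and their effects multiply.

\begin{theorem}\label{thm:nonlinear}
For every $m\ge3$ and $\alpha>0$ there is $c>0$ such that the following holds for all sufficiently large $n$. Every coordination mechanism that is stable on the games in $\G_P^{inc}$ with at most $n$ jobs has PoA at least $2^{cn}$ on these games.
\end{theorem}

We need the following lemma, which is proved in the appendix. Write $[q]=\{1,\ldots,q\}$.

\begin{lemma}\label{lem:disc}
Let $q\ge2$. For $k\in[h]$, let $x_k,y_k\in[q]$ and $z_k\subseteq[2q]$ be uniformly random, all independent. Let $E$ be an event whose indicator has the form $f_1(x,y)f_2(x,z)f_3(y,z)$ with $\{0,1\}$-valued factors. If $\Pr[E]>(3(2/q)^{1/8})^h$, then $E$ contains a point at which $x_k+y_k\in z_k$ for more than $h/2$ indices $k$.
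\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Choose an integer $q$, depending only on $m$, such that
\begin{equation}\label{eq:q}
3(2/q)^{1/8}\le\bigl(2^{-m^3-1}m^{-5m-1}\bigr)^2 .
\end{equation}
Let $\ell=10q$, and define $\beta$ by $e^{12q\beta}=\sqrt A$. A constant $0<\eta\le1/20$ is fixed below. We may assume that $n=(5m+1)P$ for an even integer $P$. There are $P$ \emph{periods}, and period $k$ begins at $o_k=5\ell(k-1)$. Each period has $m$ jobs of each of the following three kinds.
\begin{center}
\begin{tabular}{llll}
\toprule
Kind & Label & Base length & Window\\
\midrule
$X$ & $x\in[q]$ & $\ell+x$ & $\{o_k\}$\\
$Y$ & $y\in[q]$ & $\ell+y$ & $[o_k+\ell,\ o_k+\ell+q]$\\
$Z$ & $z\subseteq[2q]$ & $\ell$ & $[o_k+2\ell,\ o_k+2\ell+2q]$\\
\bottomrule
\end{tabular}
\end{center}
When started at $\tau$, such a job takes its base length plus $\eta\cdot(\text{penalty}-\text{bonus})$. The penalty of a job with window $I$ is
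\[
(m+1)\min\{1,\ 10\dist(\tau,I)\}.
\]
Only $Z$-jobs have a bonus. It equals $\max\{0,\ 1-4\dist(\tau-o_k-2\ell,\,z)\}$, and is $0$ if $z$ is empty.

The remaining jobs have constant length, which we also call their base length. For every $X$-job or $Y$-job, with label $v$, there is a \emph{pad} of length $\ell-v$. The pads are indexed in order of length, so they are determined by the multiset of these labels. Finally, there are $P$ \emph{fillers} of length $\eta$. Each labeling thus defines a game with $n$ jobs. The base lengths sum to $mT_0$, where $T_0=5\ell P+\eta P/m$.

The length functions are piecewise linear, with $|w'|\le\eta(10m+14)$. We take $\eta$ small enough, depending only on $m$ and $\alpha$, that all jobs except fillers have lengths in $[9q,12q]$, and that $e^{-\beta}\le1+w'\le\sqrt A$. By~\eqref{eq:clock}, $0\le p'\le\alpha$, so every such game is in $\G_P^{inc}$.

A \emph{triple} consists of an $X$-job, a $Y$-job and a $Z$-job of the same period. It \emph{fits} if its labels satisfy $x+y\in z$. A profile \emph{splits} a period if every machine receives exactly one job of each kind from this period.

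\begin{claim}\label{cl:opt}
If $f$ periods contain a fitting triple, then some schedule ends by $T_0-\eta f/m+\eta$.
\end{claim}
\begin{proof}
Divide the labeled jobs of each period into $m$ triples, one of which fits if possible. Starting at $o_k$, each machine runs one triple of period $k$ in the order $X,Y,Z$, followed by pads of lengths $\ell-x$ and $\ell-y$. There are no penalties, so this takes $5\ell-\eta$ if the triple fits and $5\ell$ otherwise. We insert $f$ fillers in the resulting gaps and spread the others evenly after time $5\ell P$. The schedule ends by $5\ell P+\eta\lceil(P-f)/m\rceil$.
\end{proof}

\begin{claim}\label{cl:ne}
Suppose that a profile leaves $g$ periods unsplit and puts no fitting triple on a single machine. Then every schedule with this assignment has makespan at least $T_0+\eta(g-P/10)/m$.
\end{claim}
\begin{proof}
Let $I_0$ be the total idle time, counted on each machine until its last job ends. The finishing times of the machines sum to $mT_0+I_0+\eta\Sigma$, where $\Sigma$ is the total penalty minus the total bonus.

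In an unsplit period, two jobs of the same kind share a machine. Their starting times differ by at least $9q$, and their common window has length at most $2q$. So one of them has penalty $m+1$. The bonuses of a period sum to at most $m$, so this period contributes at least $1$ to $\Sigma$.

In a split period $k$, each machine holds one triple, which contributes at least $-1$. Suppose its contribution is negative. Then the bonus is positive and the three penalties sum to less than $1$. Each of the three jobs therefore starts within $1/10$ of its window, and they run in the order $X,Y,Z$. Let $\delta\ge0$ be the total length of the two gaps between them. Then $\delta<9q$, so the gaps contain only fillers and idle time. The $Z$-job starts at
\[
o_k+2\ell+x+y+\delta+\zeta,\qquad\text{where }|\zeta|\le\tfrac1{10}+\eta\le0.15 .
\]
The bonus is positive and $x+y\notin z$, so $|\delta+\zeta|>3/4$, and hence $\delta>1/2$.

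The gaps of different such triples on a machine are disjoint. So at most $2(I_0+\eta P)$ triples contribute negatively, and $\Sigma\ge g-2(I_0+\eta P)$. As $\eta\le1/20$, the finishing times sum to at least $mT_0+\eta(g-P/10)$.
\end{proof}

Now choose all labels uniformly and independently. Call a labeling \emph{clean} if no triple fits. A period has no fitting triple if each of its $m$ sets $z$ avoids the at most $m^2$ sums $x+y$. So the labeling is clean with probability at least $2^{-m^3P}$.

For each clean labeling select a NE. Record this profile and, for every machine and every $v\in[q]$, the number of $X$-jobs and $Y$-jobs with label $v$ on that machine. There are at most $m^n(n+1)^{qm}$ possible records. Fix a most likely one, and let $\sigma$ be its profile. The record determines the pads. Let $E$ be the set of all labelings, clean or not, such that
\begin{enumerate}
\item[(i)] every machine has the recorded label counts under $\sigma$;
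\item[(ii)] $\sigma$ puts no fitting triple on a single machine;
\item[(iii)] $\sigma$ is a NE of the game with these labels and the recorded pads.
\end{enumerate}
For a labeling in $E$, the recorded pads are its own pads by (i), so $\sigma$ is a NE of its game. The set $E$ contains every clean labeling with the chosen record. By~\eqref{eq:q}, for large $P$,
\begin{equation}\label{eq:dense}
\Pr[E]\ge2^{-m^3P}m^{-n}(n+1)^{-qm}>\bigl(3(2/q)^{1/8}\bigr)^{P/2}.
\end{equation}
By Observation~\ref{obs:pairs}, $E$ is defined by a conjunction of conditions, each of which involves the labels on at most two machines.

Let $g$ be the number of periods that $\sigma$ does not split. We show that some labeling in $E$ has $f+g\ge P/4$, where $f$ is the number of periods with a fitting triple. If $g>P/2$, any labeling in $E$ will do. Otherwise select $h=P/2$ split periods. In each of them take the $X$-job on machine $1$, the $Y$-job on machine $2$ and the $Z$-job on machine $3$. Let $x,y,z$ be the three vectors of their labels. By averaging, we can fix all other labels so that the conditional probability of $E$ is at least $\Pr[E]$. Each condition defining $E$ now ignores one of $x,y,z$. By~\eqref{eq:dense} and Lemma~\ref{lem:disc}, some labeling in $E$ has $f>P/4$.

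For the labeling found, Claims~\ref{cl:opt} and~\ref{cl:ne} show that the NE $\sigma$ ends at least
\[
\frac{\eta(f+g-P/10)}{m}-\eta\ \ge\ \eta\Bigl(\frac{3P}{20m}-1\Bigr)=\Omega(n)
\]
clock units after an optimal schedule. Hence the PoA is $2^{\Omega(n)}$.
\end{proof}

\section{Conclusions and Directions for Future Work}

On identical machines with linear deterioration of bounded rate, the classical single-machine order stops cascading delays, and no priority mechanism does significantly better. With unequal speeds every priority mechanism has exponential PoA, but holding jobs makes it subexponential. With nonlinear deterioration on three or more machines, every stable mechanism has exponential PoA.

The main case that we leave open is that of general mechanisms for linear jobs on machines of different speeds. We do not know whether their PoA must grow with $n$ at all. The constants in Section~\ref{sec:all} are very small, and the arguments there need three machines and pure equilibria. Two machines, mixed equilibria and randomized policies call for other ideas. It would also be useful to know what is achievable for concave or convex processing times, since the functions in Theorem~\ref{thm:nonlinear} oscillate.

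\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a priority mechanism whose PoA on $\G_P^+$ is a finite number $\rho\ge1$.

\begin{claim}\label{cl:forced}
If $x$ and $y$ are growing job types with $b_y>(A\rho)^mr_x$, then $x\prec_jy$ for every machine $j$.
\end{claim}
\begin{proof}
Suppose that $y\prec_jx$. Take one $y$-job and $mk$ $x$-jobs. Put the $y$-job on machine $j$, and add the $x$-jobs in index order, each to a least loaded machine. This is a NE, since the $y$-job starts at time $0$ and every $x$-job best-responds to its predecessors. By~\eqref{eq:mult}, the product of the final shifted loads, with shift $r_x$, is $(b_y+r_x)r_x^{m-1}(1+a_x)^{mk}$. Hence
\[
C_{max}+r_x\ge(b_y/r_x)^{1/m}\,r_x(1+a_x)^k .
\]
Giving every machine $k$ $x$-jobs and appending the $y$-job shows that $\OPT\le Ar_x(1+a_x)^k+b_y$. Letting $k\to\infty$, we obtain $\rho\ge(b_y/r_x)^{1/m}/A$, a contradiction.
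\end{proof}

For $1\le h\le m-1$, let $\xi^{(h)}$ be the vector with $h$ entries $A^{1-h/m}$ and $m-h$ entries $A^{-h/m}$. Its geometric mean is $1$. The expression in~\eqref{eq:vertex} equals $1$ for $k\in\{0,m\}$ and exceeds $1$ for $0<k<m$. So we can fix $h$ such that $\xi=\xi^{(h)}$ satisfies $\frac1m\sum_j1/\xi_j=K$.

Fix a number $R$ of rounds. For a large integer $d$ let $g=A^{1/d}$. Let $\Gamma=g^D$, where the integer $D$ is so large that $(g-1)\Gamma>(A\rho)^m$. As $d\to\infty$ we have $g\to1$ and $\Gamma\to\infty$, and $o(1)$ below refers to this limit. Put $h_k=h$ for $k<R$ and $h_R=1$. Round $k\in[R]$ consists of
\begin{itemize}
\item $2Dm-h_kd$ \emph{light} jobs, with rate $g-1$ and ratio $\Gamma^{2k}$, and
\item $h_k$ \emph{heavy} jobs, with rate $\alpha$ and ratio $\Gamma^{2k+1}$.
\end{itemize}
Any two types with $r_y>r_x$ satisfy $b_y\ge(g-1)\Gamma r_x$. By Claim~\ref{cl:forced}, all machines follow the ratio order. So the equilibria are the outcomes of List-Scheduling, and Claim~\ref{cl:spread} applies to them.

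To bound the optimum, in round $k$ give $h_k$ machines one heavy job and $2D-d$ light jobs each, and give every other machine $2D$ light jobs. On every machine, the factors $1+a_i$ of a round multiply to $\Gamma^2$. By Lemma~\ref{lem:single}, the load of a machine with job set $J$ is at most the sum, over the distinct ratios $r$, of $r\prod_{i\in J:\,r_i\ge r}(1+a_i)$. Thus
\begin{equation}\label{eq:optlb}
\OPT\le\sum_{k=1}^R\Bigl(\Gamma^{2k}\Gamma^{2(R-k+1)}+\Gamma^{2k+1}A\,\Gamma^{2(R-k)}\Bigr)=(1+o(1))\,R\,\Gamma^{2R+2}.
\end{equation}

For the equilibrium, define $z_0=0$ and $z_k=\prod_j(z_{k-1}\xi_j+1)^{1/m}$. We show by induction that the loads after round $k$ are, up to order,
\[
(1+o(1))\,z_k\,\Gamma^{2k+2}\,\xi^{(h_k)}.
\]
This holds for $k=0$. At the start of round $k\ge1$, the shifted loads $L_j+\Gamma^{2k}$ have geometric mean $(1+o(1))z_k\Gamma^{2k}$. Each light job multiplies a smallest shifted load by $g$. Together the light jobs multiply the geometric mean by $\Gamma^2A^{-h_k/m}$, which exceeds $A^2$ for large $d$. The shifted loads stay within a factor $A$ of each other, so every machine receives a light job. Each machine was least loaded when it received its last light job, so the shifted loads end within a factor $g$ of each other.

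Since $z_k\ge1$, the shift is now negligible, and every load is $(1+o(1))z_k\Gamma^{2k+2}A^{-h_k/m}$. The ratio $\Gamma^{2k+1}$ is negligible in comparison as well. So each heavy job multiplies a load by $(1+o(1))A$, and the heavy jobs go to distinct machines. This completes the induction.

The equilibrium makespan is therefore $(1+o(1))z_R\Gamma^{2R+2}A^{1-1/m}$. With~\eqref{eq:optlb}, this gives $\rho\ge A^{1-1/m}z_R/R$ for every $R$. The geometric mean is superadditive, so $z_k\ge z_{k-1}+1$, and $z_k\to\infty$. Consequently,
\[
z_{k+1}-z_k=z_k\Bigl(\prod_j\Bigl(1+\frac1{z_k\xi_j}\Bigr)^{1/m}-1\Bigr)\longrightarrow\frac1m\sum_j\frac1{\xi_j}=K .
\]
Hence $z_R/R\to K$, and $\rho\ge\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Let $\chi_k=-1$ if $x_k+y_k\in z_k$, and $\chi_k=1$ otherwise. For $S\subseteq[h]$, let $\chi_S=\prod_{k\in S}\chi_k$. Let $x',y'$ be independent copies of $x,y$. Following~\cite{BNS92}, we apply the Cauchy--Schwarz inequality over $(y,z)$ to remove $f_3$, and then over $(x,x',z)$ to remove $f_2$. As $f_1$ does not depend on $z$, this gives
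\[
\bigl|\E[\mathbf 1_E\,\chi_S]\bigr|^4\le\E_{x,x',y,y'}\bigl|\E_z[\chi_S(x,y,z)\chi_S(x',y,z)\chi_S(x,y',z)\chi_S(x',y',z)]\bigr| .
\]
Suppose that $x_k\ne x_k'$ and $y_k\ne y_k'$ for some $k\in S$. The largest of the four sums in coordinate $k$ then occurs exactly once. Its membership in $z_k$ is an independent fair coin, so the inner expectation is $0$. The probability that there is no such $k$ is at most $(2/q)^{|S|}$. Therefore
\begin{equation}\label{eq:bns}
\bigl|\E[\mathbf 1_E\,\chi_S]\bigr|\le(2/q)^{|S|/4}.
\end{equation}

Assume that at every point of $E$ at most $h/2$ of the $\chi_k$ equal $-1$. In the expansion $\chi_{[h]}=\sum_{T\subseteq[h]}\prod_{k\in T}(\chi_k-1)$, the terms with $|T|>h/2$ then vanish on $E$. Multiplying by $\chi_{[h]}$ and expanding the products, we find that on $E$,
\[
1=\sum_{|T|\le h/2}\ \sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\chi_{[h]\setminus T'} .
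\]
There are at most $3^h$ terms, and each has the form $\pm\chi_S$ with $|S|\ge h/2$. Multiplying by $\mathbf 1_E$, taking expectations and using~\eqref{eq:bns}, we get $\Pr[E]\le3^h(2/q)^{h/8}$. This contradicts the hypothesis.
\end{proof}

\end{document}
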